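\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm, algorithm, algpseudocode, booktabs, fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ind}{\mathbf{1}}

\title{Rate-Optimal Reservoir Designs for Online Paired Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reservoir design pairs the units of an online experiment as they arrive and gives opposite treatments within each pair. \citet{morrison} proved that one such design is asymptotically efficient when the data are sub-Gaussian and the conditional moments are Lipschitz. We give a necessary and sufficient condition for this conclusion, assuming only that the outcomes have finite variance, and we determine how fast the efficient variance can be approached. When the sample size $T$ is unknown, a single design is optimal among reservoir designs, up to a constant factor, for every covariate distribution. For regular covariate distributions, we also find the optimal rate for an arbitrary set of possible stopping times. With Lipschitz conditional means and $d\ge3$ covariates, the optimal excess variance has order $T^{-2/(d+2)}$ if $T$ is unknown and $T^{-2/d}$ if it is known. The designs covered by Morrison's theorem cannot do better than $T^{-1/d}$.
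\end{abstract}

\section{Introduction} \label{sec:intro}
An A/B test meets its users one by one. Each has covariates $X_t\in\R^d$, must be placed in treatment or control on the spot, and later produces a response. If all $T$ covariate vectors were available at the outset, we could group similar users into pairs and treat one member of each. The unadjusted estimator of the average treatment effect would then be asymptotically normal, with variance equal to the efficiency bound of \citet{hahn}; see \citet{brs} and \citet{bai}.

\citet{kk} proposed forming the pairs during the experiment, by keeping a reservoir of units that are waiting for a partner. \citet{morrison} formalized this class of \textit{reservoir designs} and showed that it can reach the efficient limit. His theorem assumes Lipschitz conditional moments, sub-Gaussian outcomes, shrinking within-pair distances, and a reservoir of size $o_p(\sqrt{T/\log T})$. He verifies the last two conditions for a packing design when the covariates are sub-Gaussian. The theorem gives no rate, so it does not say which of the many efficient designs to use.

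We strengthen this result in three ways. By \textit{excess variance} we mean $T$ times the variance of the estimator, minus the efficiency bound.

First, we identify exactly which reservoir designs attain the efficient limit for all outcomes with finite variance (Theorem \ref{thm:clt}). They are those for which the reservoir is $o_p(T)$ and almost all pairs are close. Nothing is assumed about smoothness or about the covariate distribution.

Second, we give an optimal design for Morrison's setting, in which $T$ is not known in advance (Theorem \ref{thm:open}). It uses no knowledge of the covariate distribution. For every such distribution and on every range $[T,2T]$ of sample sizes, its worst-case excess variance over a H\"older class is within a constant factor of that of the best reservoir design tailored to that distribution and range. For bounded Lipschitz conditional means and covariates with more than two moments, its rate is $T^{-2/(d+2)}$ or better. When $d\ge2$, the reservoir condition in Morrison's theorem rules this rate out already for uniform covariates (Proposition \ref{prop:small}).

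Third, we determine what information about the stopping time is worth. We introduce \textit{stack designs}, whose reservoirs grow and shrink according to a fixed plan, and bound their excess variance for every outcome model (Theorem \ref{thm:stack}). For regular covariate distributions, every reservoir design is matched by a stack design up to a constant factor, at all sample sizes simultaneously (Theorem \ref{thm:complete}). This gives a formula for the optimal rate under any schedule of analyses (Corollary \ref{cor:schedule}).

The closest statistical work concerns offline designs. \citet{cyt21} and \citet{blst} weaken the smoothness conditions for finely stratified experiments, and we borrow from that literature the device of approximating by Lipschitz functions. Excess variance is the criterion of \citet{cyt26}. He shows that for $d\ge 3$, offline matching attains the rate $T^{-2\alpha/d}$ over $\alpha$-H\"older models and that no design does better. Among sequential methods, the pigeonhole design of \citet{zhao} pairs units within grid cells and is judged by the cost of a matching computed after the experiment. \citet{li} reach the efficiency bound by batched balancing on the unit cube, while also learning the treatment probabilities.

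Our constructions draw on online algorithms. The first design is the facility location rule of \citet{meyerson} with a queue at each facility. Its lower bound adapts the radius argument used by \citet{mari} for matching with delays. The closest precedent for stack designs is the algorithm of \citet{ascher}, which forms buckets from an initial sample and merges them as a known deadline approaches. It is $O(\log^2T)$-competitive for total matching distance on the line. We control our queues by summing over clusters at the root of a tree, a technique from the study of parking on trees \citep{aldous, contat}. Covariates can also be balanced online without forming pairs \citep{alweiss, arbour}; our lower bounds do not apply to such designs.

Section \ref{sec:setup} fixes notation and relates excess variance to a geometric cost. Section \ref{sec:methods} contains the limit theorem, the two designs, and their optimality. Section \ref{sec:rates} compares the resulting rates. Appendix \ref{sec:proofs} holds the proofs.

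\section{Setup} \label{sec:setup}
The units $(X_t,Y_t(0),Y_t(1))$, $t\ge1$, are IID, and $X_t$ has an arbitrary distribution $P_X$ on $\R^d$. Unit $t$ receives $Z_t\in\{0,1\}$ and reveals $Y_t=Y_t(Z_t)$. With $S_t=2Z_t-1$, the inverse propensity weighting estimator of $\tau=\E[Y(1)-Y(0)]$ is
$$\hat\tau(T)=\frac2T\sum_{t=1}^TS_tY_t.$$
We make one standing assumption.

\begin{assumption} \label{as:moments}
$\E[Y(0)^2]$ and $\E[Y(1)^2]$ are finite.
\end{assumption}

Let $g(x)=\E[Y(1)+Y(0)\mid X=x]$. The efficiency bound is\footnote{The constant printed in \citet{morrison} is half of \eqref{eq:bound}. It corresponds to scaling by the number of pairs, as in \citet{brs}, rather than by the number of units.}
\begin{equation} \label{eq:bound}
\sigma_*^2=2\Var(Y(1))+2\Var(Y(0))-\Var(g(X)).
\end{equation}

\begin{definition} \label{def:reservoir}
In a \textit{reservoir design}, each arriving unit $t$ does one of two things. Either it enters the reservoir and is assigned by a fresh fair coin, or it is paired with a unit $i$ in the reservoir, receives $Z_t=1-Z_i$, and removes $i$ from the reservoir. The choice is a measurable function of $X_1,\dots,X_t$ and a random seed that is independent of the data and the coins.
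\end{definition}

This is the definition of \citet{morrison}, except that we allow a seed. Let $\cR_t$ be the reservoir and $\cM_t$ the set of pairs after step $t$. For $f\in L^2(P_X)$, define
\begin{equation} \label{eq:E}
\cE_T(f)=\E\Big[\Big(\sum_{t\le T}S_tf(X_t)\Big)^2\Big]=\E\Big[\sum_{(i,j)\in\cM_T}(f(X_i)-f(X_j))^2+\sum_{i\in\cR_T}f(X_i)^2\Big].
\end{equation}
The second equality holds because distinct pairs and unpaired units use independent coins. In particular, $\cE_T^{1/2}$ is a seminorm and $\cE_T(f)\le2T\,\E[f(X)^2]$. The next identity is known; compare Proposition 1 of \citet{morrison} and Proposition 2.3 of \citet{cyt26}.

\begin{proposition} \label{prop:variance}
Under any reservoir design, $\hat\tau(T)$ is unbiased and $T\Var(\hat\tau(T))=\sigma_*^2+\cE_T(g)/T$.
\end{proposition}

Thus the excess variance is $\cE_T(g)/T$. To compare designs, fix $\alpha\in(0,1]$ and introduce the metric and H\"older class
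$$\rho(x,y)=\min\{1,\|x-y\|_2\}^\alpha,\qquad \cG_\alpha=\{f:\ |f(x)|\le1\text{ and }|f(x)-f(y)|\le\rho(x,y)\text{ for all }x,y\}.$$
Our criterion and its geometric counterpart are
$$\cE_T^*=\sup_{f\in\cG_\alpha}\cE_T(f),\qquad \cC_T=\E\Big[\sum_{(i,j)\in\cM_T}\rho(X_i,X_j)^2+|\cR_T|\Big].$$

\begin{proposition} \label{prop:geometry}
There is a constant $c_\alpha>0$, depending only on $\alpha$, such that $(c_\alpha/d)\,\cC_T\le\cE_T^*\le\cC_T$ for every reservoir design, every $P_X$, and every $T$.
\end{proposition}

\section{Constructing optimal reservoir designs} \label{sec:methods}
Section \ref{ssec:general} characterizes the efficient designs. Section \ref{ssec:open} treats experiments that may end at any time, and Section \ref{ssec:stack} treats those for which something is known about the end.

\subsection{General results} \label{ssec:general}

\begin{theorem} \label{thm:clt}
Fix $P_X$, and for each $T$ fix a reservoir design. The following are equivalent.
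\begin{enumerate}
\item[(i)] $|\cR_T|/T\overset{p}{\to}0$ and $T^{-1}\sum_{(i,j)\in\cM_T}\min\{1,\|X_i-X_j\|_2\}\overset{p}{\to}0$.
\item[(ii)] For all outcomes satisfying Assumption \ref{as:moments}, $T\Var(\hat\tau(T))\to\sigma_*^2$.
\item[(iii)] For all outcomes satisfying Assumption \ref{as:moments}, $\sqrt T(\hat\tau(T)-\tau)\overset{d}{\to}N(0,\sigma_*^2)$.
\end{enumerate}
If these hold and the design does not depend on $T$, then $u\mapsto T^{-1/2}\sum_{t\le uT}(2S_tY_t-\tau)$ converges in distribution in $D[0,1]$ to $\sigma_*$ times a standard Brownian motion.
\end{theorem}

The theorem already extends the guarantee for the packing design, which pairs unit $t$ with the nearest reservoir unit when their distance is below $\lambda_t$. Suppose that $\lambda_t\downarrow0$ and $t\lambda_t^d\to\infty$. The second part of (i) is immediate. The reservoir is $\lambda_T$-separated, so a fixed ball contains $O(\lambda_T^{-d})=o(T)$ of its members, and a large ball misses only a small fraction of all units. Hence (i) holds for every $P_X$. If the coordinates are standardized as the experiment runs, the same argument applies when their variances are finite and positive. In that case the standardized and raw distances are eventually within constant factors of each other.

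The freedom to keep a reservoir much larger than $\sqrt T$ is what makes better rates possible.

\subsection{Attaining the optimal rate without a known sample size} \label{ssec:open}
Both of our designs organize the reservoir around \textit{hubs}. A hub is a unit whose covariate serves as a meeting point, and it can keep this role after it has itself been paired. Every hub has a queue of unpaired units, and the reservoir is the union of the queues. An arriving unit $t$ is handled by one of two operations.
\begin{itemize}
\item \textsc{Open}$(t)$: unit $t$ enters the reservoir and becomes a hub with queue $\{t\}$.
\item \textsc{Route}$(t)$: unit $t$ goes to the nearest hub. If the queue there is empty, it joins the queue. Otherwise it is paired with the oldest member, who leaves the queue.
\end{itemize}
Throughout, ``nearest'' refers to Euclidean distance, with ties going to the earliest unit. Algorithm \ref{alg:open} opens hubs at random, favoring places that the existing hubs serve poorly.

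\begin{algorithm}[ht]
\caption{Reservoir design for an unknown sample size} \label{alg:open}
\begin{algorithmic}[1]
\State \textbf{Input:} exponent $\alpha\in(0,1]$
\For{$t=1,2,\dots$ until the experiment ends}
\State Let $D_t$ be the $\rho$-distance from $X_t$ to the nearest hub, with $D_1=1$
\State With probability $D_t^2$, \textsc{Open}$(t)$; otherwise \textsc{Route}$(t)$
\EndFor
\end{algorithmic}
\end{algorithm}

Let $p_r(x)=\P(\rho(x,X)\le r)$, and define
$$\Phi_T=\E\Big[\inf_{0<r\le1}\Big\{Tr^2+\frac1{p_r(X)}\Big\}\Big].$$
The first term is the cost of forming pairs at distance $r$. The second is the mean wait for a partner within that distance, which governs the size of the reservoir. The radius may vary with location.

\begin{theorem} \label{thm:open}
Let $P_X$ be any distribution on $\R^d$.
\begin{enumerate}
\item[(a)] Algorithm \ref{alg:open} satisfies the conditions of Theorem \ref{thm:clt}, and $\cE_T^*\le12\,\Phi_T$ for all $T\ge1$.
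\item[(b)] For all $T\ge1$, every reservoir design, including one that depends on $P_X$ and $T$, satisfies
$$\max_{T\le t\le2T}\cE_t^*\ge\frac{c_\alpha}{44\,d}\,\Phi_T.$$
\item[(c)] If $\E\|X\|_2^q<\infty$ for some $q>2\alpha$, then $\Phi_T/T=O(T^{-2\alpha/(d+2\alpha)})$.
\end{enumerate}
\end{theorem}

Since $\Phi_t\le2\Phi_T$ for $t\le2T$, the algorithm is optimal on every range $[T,2T]$ up to a factor that depends only on $d$ and $\alpha$. The comparison is made separately for each $P_X$. It therefore covers covariates that are discrete, heavy-tailed, or concentrated near a set of lower dimension.

\subsection{Attaining the optimal rate under any stopping schedule} \label{ssec:stack}
A large reservoir improves the matches, but it adds variance if the experiment stops while it is large. When some stopping times can be excluded, we would like to fill the reservoir and then drain it. Draining is the hard step, because two waiting units have already been assigned and cannot be paired with each other. Each must be removed by a new arrival.

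\begin{definition} \label{def:plan}
A \textit{plan} is a deterministic integer sequence with $k_0=0$, and with $k_t\ge1$ and $|k_t-k_{t-1}|\le1$ for $t\ge1$, such that $k_t=k_{t-1}-1$ implies $k_t=k_{t+1}=\dots=k_{t+15}$.
\end{definition}

The stack design in Algorithm \ref{alg:stack} keeps exactly $k_t$ hubs after step $t$, and always closes the newest one first. It uses no seed. The pause after each closing gives the displaced units time to find partners.

\begin{algorithm}[ht]
\caption{Stack design} \label{alg:stack}
\begin{algorithmic}[1]
\State \textbf{Input:} a plan $(k_t)$
\For{$t=1,2,\dots$ until the experiment ends}
\If{$k_t=k_{t-1}-1$}
\State \textsc{Close} the newest hub: remove it and add its queue to that of the nearest remaining hub
\EndIf
\State If $k_t=k_{t-1}+1$, \textsc{Open}$(t)$; otherwise \textsc{Route}$(t)$
\EndFor
\end{algorithmic}
\end{algorithm}

For $k\ge1$, let $X^{(k)}$ be the point of $X_1,\dots,X_k$ nearest to $X_{k+1}$, and put
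$$e_k(f)=\E\big[(f(X_{k+1})-f(X^{(k)}))^2\big].$$
This is the error of noiseless nearest-neighbor prediction from $k$ observations.

\begin{theorem} \label{thm:stack}
For every $P_X$, every plan, every $f\in L^2(P_X)$, and every $T\ge1$, the stack design satisfies
$$\cE_T(f)\le7\sum_{t=1}^Te_{k_t}(f)+54\,e_{k_T}(f)+123\,k_T\,\E[f(X)^2].$$
The conditions of Theorem \ref{thm:clt} hold if $k_T=o(T)$ and $\sum_{t\le T}1/k_t=o(T)$, where the plan may depend on $T$.
\end{theorem}

Up to a constant, each arrival pays only the nearest-neighbor error for the current number of hubs, however often the reservoir is filled and drained. To show that nothing better is possible, we assume that the covariates have a well-defined dimension.

\begin{assumption} \label{as:regular}
There are $s>0$ and $A\ge1$ such that $A^{-1}r^s\le\P(\|X-x\|_2\le r)\le Ar^s$ for all $r\in(0,1]$ and all $x$ in the support of $P_X$.
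\end{assumption}

This holds with $s=d$ for a density on $[0,1]^d$ that is bounded above and away from zero. It also permits $s<d$. Under Assumption \ref{as:regular}, we set
$$\beta=\frac{2\alpha}s,\qquad\Lambda_T(k)=k_T+\sum_{t=1}^Tk_t^{-\beta}.$$
In results that use this assumption, the positive constants $c$ and $C$, and those implicit in $\asymp$, depend only on $(\alpha,s,A,d)$.

\begin{theorem} \label{thm:complete}
Suppose that Assumption \ref{as:regular} holds.
\begin{enumerate}
\item[(a)] For every plan $k$, the stack design satisfies $\cE_T^*\le C\Lambda_T(k)$ for all $T\ge1$.
\item[(b)] For every reservoir design there is a plan $k$, not depending on $\alpha$, such that the design satisfies $\cE_T^*\ge c\Lambda_T(k)$ for all $T\ge1$.
\end{enumerate}
\end{theorem}

The theorem describes, up to constants, all of the bounds on the sequence $(\cE_T^*)_{T\ge1}$ that a reservoir design can achieve. Optimizing a weighted sum or maximum of these quantities thus reduces to choosing a sequence of integers. For the maximum over a set of possible stopping times, only one number has to be chosen.

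\begin{corollary} \label{cor:schedule}
Suppose that Assumption \ref{as:regular} holds. Let $H$ be a finite nonempty set of positive integers, and let $\gamma_t$ be the distance from $t$ to $H\cup\{0\}$. Then
\begin{equation} \label{eq:schedule}
\inf_{\text{reservoir designs}}\ \max_{h\in H}\ \cE_h^*\ \asymp\ \min_{m\ge1}\Big\{m+\sum_{t=1}^{\max H}(m+\gamma_t)^{-\beta}\Big\},
\end{equation}
and a stack design attains this order.
\end{corollary}

\section{Rate comparisons} \label{sec:rates}
We first record what the reservoir condition of \citet{morrison} costs.

\begin{proposition} \label{prop:small}
Suppose that Assumption \ref{as:regular} holds and that a reservoir design, not depending on $T$, has $|\cR_T|=o_p(\sqrt{T/\log T})$. Then $\cE_T^*/T\ge c(\log T/T)^{\beta/2}$ for all large $T$.
\end{proposition}

Under the same assumption, $p_r(x)\asymp r^{2/\beta}$ on the support, so $\Phi_T/T\asymp T^{-\beta/(1+\beta)}$. Algorithm \ref{alg:open} therefore improves on every such design by a power of $T$ when $\beta<1$, and by a factor of order at least $\sqrt{\log T}$ when $\beta=1$.

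Now take $\alpha=1$ and $s=d$, so that $\beta=2/d$. A gap of length $B$ between consecutive points of $H\cup\{0\}$ contributes between one and two times $\sum_{j=0}^{B-1}(m+j)^{-\beta}$ to the sum in \eqref{eq:schedule}. This has order $B/(m(m+B))$ if $d=1$, order $\log(1+B/m)$ if $d=2$, and order $B(m+B)^{-2/d}$ if $d\ge3$. Minimizing over $m$ gives Table \ref{tab:rates}.

\begin{table}[ht]
\centering
\small
\begin{tabular}{llll}
\toprule
Possible stopping times $H$ & $d=1$ & $d=2$ & $d\ge3$\\
\midrule
$\{T\}$ & $1$ & $\log T$ & $T^{1-2/d}$\\
$\{T,T+1,\dots,T+W\}$ & $W^{1/3}$ & $\log T+W^{1/2}$ & $T^{1-2/d}+W^{d/(d+2)}$\\
$\{T,T+T/K,\dots,2T\}$ & $K^{1/2}\wedge T^{1/3}$ & $(K\wedge T^{1/2})\log(2+T/K^2)$ & $K^{2/d}T^{1-2/d}\wedge T^{d/(d+2)}$\\
$\{T,T+1,\dots,2T\}$ & $T^{1/3}$ & $T^{1/2}$ & $T^{d/(d+2)}$\\
\bottomrule
\end{tabular}
\caption{Optimal order of $\max_{h\in H}\cE_h^*$ for bounded Lipschitz $g$. Dividing by $T$ gives the excess variance. Here $T\ge2$, $1\le W\le T$, $K$ divides $T$, and $\wedge$ denotes a minimum.}
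\label{tab:rates}
\end{table}

With three covariates, for instance, the worst-case excess variance of the packing design is at least of order $T^{-1/3}$. Algorithm \ref{alg:open} lowers it to $T^{-2/5}$, and a stack design that knows $T$ lowers it to $T^{-2/3}$.

For $d\ge3$, knowing the sample size to within $T^{1-4/d^2}$ is as good, in order, as knowing it exactly. At the other extreme, $T^{2/(d+2)}$ evenly spaced analyses cost as much as continuous monitoring.

When $T$ is known, the plan obtained from $m=1$ in the proof of Corollary \ref{cor:schedule} depends on $T$ alone. On the cube with $d\ge3$, it gives excess variance $O(T^{-2\alpha/d})$ for every $\alpha\in(0,1]$. This is the rate that \citet[Corollary 3.6]{cyt26} proves to be minimax for designs that see all covariates beforehand. His class does not bound the level of $g$, which enters our bound only through a term of order $\E[g(X)^2]/T$.

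These are comparisons of rates. We have not optimized the constants or run simulations.

\begin{thebibliography}{99}
\bibitem[Aldous et~al.(2022)]{aldous} D. Aldous, A. Contat, N. Curien, and O. H\'enard. Parking on the infinite binary tree. arXiv:2205.15932, 2022.
\bibitem[Alweiss et~al.(2021)]{alweiss} R. Alweiss, Y. P. Liu, and M. Sawhney. Discrepancy minimization via a self-balancing walk. In \textit{STOC}, 2021.
\bibitem[Arbour et~al.(2022)]{arbour} D. Arbour, D. Dimmery, T. Mai, and A. Rao. Online balanced experimental design. In \textit{ICML}, 2022.
\bibitem[Ascher et~al.(2026)]{ascher} J. Ascher, E. Balkanski, J. Chatzitheodorou, and V. Gkatzelis. Online min-cost matching with general arrivals. arXiv:2606.05546, 2026.
\bibitem[Bai(2022)]{bai} Y. Bai. Optimality of matched-pair designs in randomized controlled trials. \textit{American Economic Review}, 112(12):3911--3940, 2022.
\bibitem[Bai et~al.(2022)]{brs} Y. Bai, J. Romano, and A. Shaikh. Inference in experiments with matched pairs. \textit{Journal of the American Statistical Association}, 117(540):1726--1737, 2022.
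\bibitem[Bai et~al.(2023)]{blst} Y. Bai, J. Liu, A. Shaikh, and M. Tabord-Meehan. On the efficiency of highly stratified experiments. arXiv:2307.15181, 2023.
\bibitem[Contat and Laulin(2025)]{contat} A. Contat and L. Laulin. Parking on the random recursive tree. arXiv:2501.03195, 2025.
\bibitem[Cytrynbaum(2021)]{cyt21} M. Cytrynbaum. Fine stratification of survey experiments. arXiv:2111.08157, 2021.
\bibitem[Cytrynbaum(2026)]{cyt26} M. Cytrynbaum. The limits of experimental design: Covariate balance beyond low dimension. arXiv:2608.18057, 2026.
\bibitem[Hahn(1998)]{hahn} J. Hahn. On the role of the propensity score in efficient semiparametric estimation of average treatment effects. \textit{Econometrica}, 66(2):315--331, 1998.
\bibitem[Kapelner and Krieger(2014)]{kk} A. Kapelner and A. Krieger. Matching on-the-fly: Sequential allocation with higher power and efficiency. \textit{Biometrics}, 70(2):378--388, 2014.
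\bibitem[Li and Simchi-Levi(2026)]{li} J. Li and D. Simchi-Levi. Semiparametric efficiency in sequential experiments: Characterization and design via average propensity. arXiv:2606.31190, 2026.
\bibitem[Mari et~al.(2022)]{mari} M. Mari, M. Paw{\l}owski, R. Ren, and P. Sankowski. Online matching with delays and stochastic arrival times. arXiv:2210.07018, 2022.
\bibitem[McLeish(1974)]{mcleish} D. L. McLeish. Dependent central limit theorems and invariance principles. \textit{Annals of Probability}, 2(4):620--628, 1974.
\bibitem[Meyerson(2001)]{meyerson} A. Meyerson. Online facility location. In \textit{FOCS}, 2001.
\bibitem[Morrison(2025)]{morrison} T. Morrison. Reservoir designs for online paired experiments. arXiv:2505.17247, 2025.
\bibitem[Zhao and Zhou(2025)]{zhao} J. Zhao and Z. Zhou. Pigeonhole design: Balancing sequential experiments from an online matching perspective. \textit{Management Science}, 71(3):1889--1908, 2025.
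\end{thebibliography}

\appendix
\section{Proofs} \label{sec:proofs}

\begin{proof}[\bf Proof of Proposition \ref{prop:variance}]
Put $\Delta_t=Y_t(1)-Y_t(0)-\tau$, $\eta_t=Y_t(1)+Y_t(0)-g(X_t)$, and $\xi_t=\Delta_t+S_t\eta_t$. Write $G_n(f)=\sum_{t\le n}S_tf(X_t)$. Checking the two values of $S_t$ gives
\begin{equation} \label{eq:decomp}
\sum_{t\le n}(2S_tY_t-\tau)=\sum_{t\le n}\xi_t+G_n(g).
\end{equation}
Each $S_t$ has mean zero given all covariates and potential outcomes. Each $\eta_t$ has mean zero given all covariates and treatments. Hence $G_n(g)$ is centered and is uncorrelated with every $\Delta_t$ and every $S_t\eta_t$. The $\xi_t$ are martingale differences for the filtration generated by the seed and the data and treatments of the first $t$ units. Finally,
$$\E[\xi_t^2]=\Var(Y(1)-Y(0))+\Var(Y(1)+Y(0))-\Var(g(X))=\sigma_*^2.$$
So \eqref{eq:decomp} with $n=T$ has mean zero and variance $T\sigma_*^2+\cE_T(g)$.
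\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:geometry}]
The upper bound follows from \eqref{eq:E}. For the lower bound, let $J=\{0\}$ if $\alpha=1$ and $J=\{0,1,2,\dots\}$ otherwise. Draw independently a uniform coordinate $I\in\{1,\dots,d\}$, a uniform $V\in[0,1]$, and uniform phases $\theta_j\in[0,2\pi]$. Set
$$F(x)=\kappa\sum_{j\in J}2^{-j\alpha}\cos(2^jVx_I+\theta_j).$$
For $\delta\ge0$, the sum $\sum_{j\in J}2^{-j\alpha}\min\{2,2^j\delta\}$ is at most $\min\{1,\delta\}^\alpha$ times a constant depending on $\alpha$. We can therefore choose $\kappa=\kappa(\alpha)>0$ so that $F\in\cG_\alpha$ always.

We have $\E[F(x)^2]\ge\kappa^2/2$. If $\delta=|x_I-y_I|>0$, then
$$\E[(F(x)-F(y))^2\mid I]=\kappa^2\sum_{j\in J}4^{-j\alpha}\Big(1-\frac{\sin(2^j\delta)}{2^j\delta}\Big)\ge\frac{\kappa^2}{28}\min\{1,\delta\}^{2\alpha}.$$
Here we used $1-\sin(z)/z\ge\min\{1,z^2\}/7$ and, for $\alpha<1$, kept only the first $j$ with $2^j\delta\ge1$. The map $u\mapsto\min\{1,u\}^\alpha$ is subadditive, so averaging over $I$ gives at least $\kappa^2\rho(x,y)^2/(28d)$. By \eqref{eq:E}, with $c_\alpha=\kappa^2/28$,
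\begin{equation} \label{eq:prior}
\E_F[\cE_T(F)]\ge(c_\alpha/d)\,\cC_T.
\end{equation}
The left side is at most $\cE_T^*$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:clt}]
Take $\alpha=1$. By boundedness and the Cauchy--Schwarz inequality, (i) is equivalent to $\cC_T=o(T)$. Since $\cC_T$ is nonincreasing in $\alpha$, having $\cC_T=o(T)$ for any one $\alpha$ implies (i). We use this in later proofs.

\emph{(i) implies (ii).} A bounded Lipschitz $f$ is a multiple of a member of $\cG_1$, so $\cE_T(f)=o(T)$. Hence
$$\limsup_T\,(\cE_T(g)/T)^{1/2}\le\big(2\,\E[(g(X)-f(X))^2]\big)^{1/2}.$$
Such $f$ are dense in $L^2(P_X)$, so $\cE_T(g)=o(T)$ for every $g\in L^2(P_X)$. Apply Proposition \ref{prop:variance}.

\emph{(ii) implies (iii).} By Proposition \ref{prop:variance}, $G_T(g)=o_p(\sqrt T)$. It remains to treat the martingale in \eqref{eq:decomp}, which vanishes if $\sigma_*=0$. Otherwise we use the invariance principle of \citet{mcleish}. It states that if an array of martingale differences satisfies $\E[\max_{t\le T}\xi_t^2]/T\to0$ and $T^{-1}\sum_{t\le uT}\xi_t^2\overset{p}{\to}u\sigma_*^2$ for each $u\in[0,1]$, then $T^{-1/2}\sum_{t\le uT}\xi_t$ converges in $D[0,1]$ to $\sigma_*$ times Brownian motion.

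The first condition holds because $\xi_t^2\le2\Delta_t^2+2\eta_t^2$, and these bounds are IID and integrable. For the second, write $\xi_t^2=\Delta_t^2+\eta_t^2+2S_t\Delta_t\eta_t$. By the law of large numbers, we need only show that $T^{-1}\sum_{t\le uT}S_t\Delta_t\eta_t\overset{p}{\to}0$. Let $\zeta_t$ be $\Delta_t\eta_t$ truncated to $[-M,M]$, and let $f(x)=\E[\zeta_t\mid X_t=x]$. The variables $S_t(\zeta_t-f(X_t))$ are bounded and orthogonal, and $\E[G_n(f)^2]\le2nM^2$. Thus $T^{-1}\sum_{t\le uT}S_t\zeta_t\to0$ in $L^2$. The truncation changes this average by at most $\E|\Delta_1\eta_1-\zeta_1|$ in $L^1$, which vanishes as $M\to\infty$.

\emph{(iii) implies (i).} For $f\in\cG_1$, take $Y(0)=Y(1)=f(X)/2$. Then $\sigma_*=0$, and (iii) says that $G_T(f)/\sqrt T\overset{p}{\to}0$. Given the covariates and seed, $G_T(f)$ is a sum of at most $T$ independent signs with coefficients bounded by $2$. The fourth moments of $G_T(f)/\sqrt T$ are therefore bounded, so $\cE_T(f)/T\to0$. Dominated convergence in \eqref{eq:prior} gives $\cC_T=o(T)$.

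\emph{The functional limit.} By \eqref{eq:decomp}, it suffices to show that $\max_{n\le T}|G_n(g)|=o_p(\sqrt T)$. Separate the units that enter the reservoir from those paired on arrival. Given the covariates and seed, the signs within each group are independent. Doob's inequality, applied to each group, gives
$$\E\max_{n\le T}G_n(f)^2\le8T\,\E[f(X)^2],\qquad \E\max_{a\le n\le b}|G_n(f)-G_a(f)|^4\le C_0\|f\|_\infty^4(b-a)^2,$$
with $C_0$ universal. By the first bound, we may replace $g$ by a bounded $f$. Fix an integer $N$. The design does not depend on $T$ and $\cE_n(f)=o(n)$, so $G_n(f)=o_p(\sqrt T)$ at the grid points $n=\lfloor jT/N\rfloor$, $0\le j\le N$. By the second bound, for $T\ge N$, the probability of an oscillation above $\varepsilon\sqrt T$ between some two neighboring grid points is $O(1/(N\varepsilon^4))$. Let $T\to\infty$ and then $N\to\infty$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:open}]
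(a) Each queue holds at most one unit, so $\E|\cR_T|$ is at most the expected number of hubs, which is $\sum_{t\le T}\E[D_t^2]$. A pair $(i,j)$ meets at a common hub, so $\rho(X_i,X_j)^2\le2D_i^2+2D_j^2$. Hence $\cC_T\le3\sum_{t\le T}\E[D_t^2]$.

Fix $x$ in the support of $P_X$ and $r\in(0,1]$. Let $\delta_t(x)$ be the $\rho$-distance from $x$ to the hubs present before step $t$, with $\delta_1(x)=1$. Let $O_t$ be the event that $\delta_t(x)>2r$, that $\rho(x,X_t)\le r$, and that $t$ becomes a hub. At most one $O_t$ occurs, since afterwards there is a hub within $r$ of $x$. The first two conditions imply $D_t\ge\delta_t(x)/2$, so
$$1\ge\sum_{t\le T}\P(O_t)\ge\frac{p_r(x)}4\sum_{t\le T}\E\big[\delta_t(x)^2\ind\{\delta_t(x)>2r\}\big].$$
It follows that $\sum_{t\le T}\E[\delta_t(x)^2]\le4Tr^2+4/p_r(x)$. Now $D_t=\delta_t(X_t)$, and $X_t$ is independent of the function $\delta_t$. Minimizing over $r$ and integrating over $x$ gives $\cE_T^*\le\cC_T\le12\Phi_T$.

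The quantity $\inf_r\{r^2+1/(Tp_r(x))\}$ is at most $2$ and tends to zero on the support. By dominated convergence $\Phi_T=o(T)$, so condition (i) of Theorem \ref{thm:clt} holds.

(b) Let $a(x)=\inf\{r>0:Tr^2p_r(x)\ge1\}$, which lies in $[T^{-1/2},1]$. Right-continuity of $p_r$ gives $1/p_{a(x)}(x)\le Ta(x)^2$, and so $\Phi_T\le2T\,\E[a(X)^2]$. Letting $r\uparrow a(x)$ gives $\P(\rho(x,X)<a(x))\le1/(Ta(x)^2)$.

Write $a_t=a(X_t)$. Call $t\in(T,2T]$ \emph{isolated} if no $j\ne t$ has both $|j-t|\le Ta_t^2/4$ and $\rho(X_j,X_t)<a_t$. By a union bound, this has probability at least $1/2$ given $X_t$. Therefore
\begin{equation} \label{eq:isolated}
\E\sum_{t\text{ isolated}}a_t^2\ge\Phi_T/4.
\end{equation}
Consider the state at time $2T$. At most $|\cR_{2T}|$ isolated units are unpaired, and at most $|\cR_T|$ have a partner $j\le T$. For these we use $a_t^2\le1$. Every other isolated $t$ has a partner $j\in(T,2T]$, and isolation gives $a_t^2\le\rho(X_j,X_t)^2+4|j-t|/T$. The earlier member of such a pair belongs to $|j-t|$ of the sets $\cR_{T+1},\dots,\cR_{2T}$. Each pair is counted at most twice, so
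$$\sum_{t\text{ isolated}}a_t^2\le|\cR_{2T}|+|\cR_T|+2\sum_{(i,j)\in\cM_{2T}}\rho(X_i,X_j)^2+\frac8T\sum_{t=T+1}^{2T}|\cR_t|.$$
The right side has mean at most $11\max_{T\le t\le2T}\cC_t$. Combine this with \eqref{eq:isolated} and Proposition \ref{prop:geometry}.

(c) Put $\vartheta=d/(d+2\alpha)$. For $z\in\mathbb Z^d$, let $\pi_z$ be the mass of the cube $Q_z=z+[0,1)^d$. The cube splits into $O(r^{-d/\alpha})$ cells of $\rho$-diameter at most $r$, and $1/p_r$ has $P_X$-integral at most one over each cell. If $T\pi_z\ge1$, use $r=(T\pi_z)^{-\alpha/(d+2\alpha)}$ on $Q_z$. Otherwise use $r=1$, for which $p_r=1$. In both cases $Q_z$ contributes $O((T\pi_z)^\vartheta)$ to $\Phi_T$, uniformly in $z$. By H\"older's inequality,
$$\sum_z\pi_z^\vartheta\le\Big(\sum_z\pi_z(1+\|z\|_2)^q\Big)^\vartheta\Big(\sum_z(1+\|z\|_2)^{-qd/(2\alpha)}\Big)^{1-\vartheta}<\infty.$$
Hence $\Phi_T=O(T^\vartheta)$.
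\end{proof}

For Theorem \ref{thm:stack}, we must show that queues stay short and that waiting units are rarely moved many times. The plan alone determines the sequence of operations, including which units are hubs and when each is closed. Call a time $u\ge1$ \emph{settled} if no hub is closed in steps $u-14,\dots,u$. Every closing before a settled time is followed by sixteen \textsc{Route} operations completed by that time. If a hub is closed at step $t$, then $t-1$ is settled.

For a hub $i$ present after step $u$, define its \emph{load} by
$$L_{i,u}=\sum_{v\text{ in the queue of }i\text{ after step }u}\ell_v(\ell_v+1),$$
where $\ell_v$ is the number of queues to which $v$ has belonged so far.

\begin{lemma} \label{lem:load}
If $u$ is settled, the conditional mean of $L_{i,u}$, given the covariates of the hubs present after step $u$, is at most $18$.
\end{lemma}

\begin{proof}
All expectations are conditional on those covariates. We read the operations of steps $1,\dots,u$ in reverse order and label some hubs with binary words. Initially $i$ carries the empty word $\varnothing$ and no other hub has a label. Each word $w$ has a counter $a_w$ that starts at zero.
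\begin{itemize}
\item At \textsc{Route}$(t)$, reveal $X_t$. If the hub that receives $t$ has label $w$, increase $a_w$ by one.
\item At the closing of a hub $j$, reveal $X_j$. If the hub that receives its queue has label $w$, we say that $w$ \emph{splits}: the receiving hub is relabeled $w0$, and $j$ is labeled $w1$. Otherwise $j$ gets no label.
\item At \textsc{Open}$(j)$, the label of $j$, if it has one, is retired without splitting.
\end{itemize}
At every point of this reading, the covariates of all hubs then present have been revealed. The labels and counters depend only on revealed covariates, not on the contents of the queues. Each newly revealed covariate is an independent draw from $P_X$.

\emph{Step 1: splits come with many arrivals.} Fix a set $B$ of $m$ words, and let $a(B)$ be the final value of $\sum_{w\in B}a_w$. We claim that
\begin{equation} \label{eq:supermart}
\E\big[2^{-a(B)}\ind\{\text{every word of }B\text{ splits}\}\big]\le9^{-m}.
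\end{equation}
Consider the process that starts at one, is halved whenever a counter in $B$ increases, and is multiplied by $9$ whenever a word in $B$ splits. Group each closing with the sixteen \textsc{Route} operations that follow it in real time, and which are therefore read just before it. These groups are disjoint, and they are complete because $u$ is settled. The seventeen covariates revealed in a group are compared with the same hubs, carrying the same labels. Given what was revealed before the group, let $q$ be the probability that the hub nearest to a fresh covariate has its label in $B$. The group multiplies the process by a factor with conditional mean
$$(1-q/2)^{16}(1+8q)\le e^{-8q}e^{8q}=1.$$
Operations outside the groups cannot increase the process. Its final value thus has mean at most one, which proves \eqref{eq:supermart}.

\emph{Step 2: a large load needs many splits and few arrivals.} Return to real time. A label $w$ belongs to one hub for a run of consecutive operations, during which that hub's queue changes only through the $a_w$ units routed to it. Let $N_w$ be the length of the queue at the end of the run. If $w$ splits, the run begins with the union of the final queues of $w0$ and $w1$. Otherwise it begins with the hub alone.

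Call $w$ \emph{busy} if it splits and $a_w<N_{w0}+N_{w1}$. In that case the queue never empties during the run, no new unit joins it, and $N_w=N_{w0}+N_{w1}-a_w$. If a label $w$ is not busy, then $N_w\le1$, and a unit in its final queue has never been moved.

Let $\cB$ be the set of words that are busy and all of whose prefixes are busy, and let $m=|\cB|$. This is a rooted binary tree, possibly empty. It has $m+1$ boundary words, meaning words outside $\cB$ whose proper prefixes all lie in $\cB$. Each boundary word is a label that is not busy. Summing the recursion over $\cB$ gives
$$N_\varnothing\le m+1-a(\cB)\le2^{m-a(\cB)},$$
where we used $n\le2^{n-1}$ for integers $n$. Every unit in the final queue of $\varnothing$ comes from the final queue of a boundary word, and it has been moved at most once for each word of $\cB$. So $\ell_v\le m+1$, and
$$L_{i,u}\le(m+1)(m+2)\,2^{m-a(\cB)}.$$

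\emph{Step 3: summing over trees.} There are $\binom{2m}m/(m+1)$ rooted binary trees with $m$ nodes, and every word of $\cB$ splits. By \eqref{eq:supermart}, with $x=2/9$,
$$\E[L_{i,u}]\le\sum_{m\ge0}(m+2)\binom{2m}mx^m=\frac2{(1-4x)^{1/2}}+\frac{2x}{(1-4x)^{3/2}}=6+12.$$
This proves the lemma.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:stack}]
Write $f_t=f(X_t)$. If unit $t$ is routed to hub $h$, let $b_t=|f_t-f_h|$, and if it is opened as a hub, let $b_t=0$. If hub $i$ is closed at step $t(i)$ and its queue goes to $h$, let $b_i'=|f_i-f_h|$. The indices of the hubs are deterministic, so
$$\E[b_t^2]\le e_{k_t}(f),\qquad\E[b_i'^2]=e_{k_{t(i)}}(f).$$
Let $u=T$ if $T$ is settled, and otherwise let $u$ be the step just before the last closing up to time $T$. Then $u$ is settled, $T-u\le15$, and $k_u\le k_T+1$.

Take a pair $(v,t)\in\cM_T$ with $v<t$, and let $h_1,\dots,h_\ell$ be the successive hubs whose queues held $v$. Then $|f_v-f_t|\le b_v+b_t+\sum_{l<\ell}b'_{h_l}$. Since $\sum_{l\ge1}1/(l(l+1))=1$, the Cauchy--Schwarz inequality gives
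$$(f_v-f_t)^2\le3b_v^2+3b_t^2+3\sum_{l<\ell}l(l+1)b_{h_l}'^2.$$
Next take $v\in\cR_T$ with $v\le u$, and let $h_1,\dots,h_\ell$ be its hubs up to time $u$. In the same way,
$$f_v^2\le3b_v^2+3\sum_{l<\ell}l(l+1)b_{h_l}'^2+3\ell(\ell+1)f_{h_\ell}^2.$$
The weight $l(l+1)$ is the contribution of $v$ to the load of $h_l$ just before that hub is closed. Summing over pairs and unpaired units, the random variable on the right of \eqref{eq:E} is at most
$$3\sum_{t\le T}b_t^2+3\sum_{i:\,t(i)\le T}L_{i,t(i)-1}\,b_i'^2+3\sum_{i\text{ present after step }u}L_{i,u}f_i^2+\sum_{u<t\le T}f_t^2.$$
The variable $b_i'$ is determined by the covariates of the hubs present after step $t(i)-1$. Lemma \ref{lem:load} therefore applies to both middle sums and yields
$$\cE_T(f)\le3\sum_{t\le T}e_{k_t}(f)+54\sum_{i:\,t(i)\le T}e_{k_{t(i)}}(f)+(54k_T+69)\,\E[f(X)^2].$$
Each closing starts a run of sixteen steps with the same $k_t$. These runs are disjoint, and only the last can extend past $T$. So the second sum is at most $\frac1{16}\sum_{t\le T}e_{k_t}(f)+e_{k_T}(f)$. The stated bound follows from $3+54/16\le7$ and $k_T\ge1$.

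For the last claim, let $\bar e_k=\E[\min_{j\le k}\rho(X_{k+1},X_j)^2]\le1$. Then $e_k(f)\le\bar e_k$ for $f\in\cG_\alpha$, so
\begin{equation} \label{eq:stack-holder}
\cE_T^*\le7\sum_{t\le T}\bar e_{k_t}+177\,k_T.
\end{equation}
Every ball around a point of the support has positive mass, so $\bar e_k\to0$. Given $\varepsilon>0$, there is thus an $M$ with $\bar e_k\le\varepsilon+M/k$ for all $k$. The conditions on the plan now give $\cE_T^*=o(T)$, and Proposition \ref{prop:geometry} gives $\cC_T=o(T)$.
\end{proof}

The next lemma converts a slowly changing real sequence into a plan.

\begin{lemma} \label{lem:round}
Let $\nu_t\ge0$, with $\nu_0=0$ and $|\nu_t-\nu_{t-1}|\le1$. There is a plan with $(1+\nu_t)/32\le k_t\le2(1+\nu_t)$ for all $t\ge1$.
\end{lemma}

\begin{proof}
For $t\ge1$, set $k_t=1+\lfloor\nu_{t'}/16\rfloor$, where $t'=16\lfloor t/16\rfloor$. Then $k_1=1$. After that, the sequence changes only at multiples of $16$ and by at most one, so it is a plan. The bounds follow from $|\nu_t-\nu_{t'}|\le15$ and $k_t\ge1$.
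\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:complete}]
For $x$ in the support and $0<y<1$, Assumption \ref{as:regular} gives
\begin{equation} \label{eq:regular}
A^{-1}y^{1/\beta}\le\P(\rho(x,X)^2\le y)\le Ay^{1/\beta}.
\end{equation}
The lower bound implies $\bar e_k\le\int_0^\infty\exp(-ky^{1/\beta}/A)\,dy=\Gamma(1+\beta)(A/k)^\beta$. Part (a) follows from \eqref{eq:stack-holder}.

For (b), take any reservoir design and let $\nu_t=\E|\cR_t|$. Unit $t$ is paired on arrival with probability $q_t=(1-\nu_t+\nu_{t-1})/2$. Let $c_t$ be the expected squared $\rho$-distance of the pair formed at step $t$, counting zero if none is formed. Then $\cC_T=\nu_T+\sum_{t\le T}c_t$.

Choose $b\ge1$ with $(1+1/b)^\beta\le5/4$, and for $\nu\ge0$ put $y(\nu)=(4A(\nu+b))^{-\beta}<1$. The covariate $X_t$ is independent of the reservoir it finds. By \eqref{eq:regular} and a union bound, the probability that some reservoir unit is within squared distance $y(\nu_{t-1})$ of $X_t$ is at most $A\nu_{t-1}y(\nu_{t-1})^{1/\beta}\le1/4$. Hence
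$$c_t\ge y(\nu_{t-1})\Big(q_t-\frac14\Big)=\frac14y(\nu_{t-1})-\frac12y(\nu_{t-1})(\nu_t-\nu_{t-1}).$$
By the choice of $b$, we have $|y(\nu)-y(\nu_{t-1})|\le y(\nu_{t-1})/4$ for $\nu$ between $\nu_{t-1}$ and $\nu_t$. With an oriented integral, this gives
$$c_t\ge\frac18y(\nu_{t-1})-\frac12\int_{\nu_{t-1}}^{\nu_t}y(\nu)\,d\nu.$$
The integrals sum to $\int_0^{\nu_T}y\le\nu_T$. Therefore
$$\cC_T\ge\frac{\nu_T}2+\frac18\sum_{t=1}^Ty(\nu_{t-1})\ge c\Big(1+\nu_T+\sum_{t=1}^T(1+\nu_t)^{-\beta}\Big),$$
where the constant term comes from $t=1$. Let $k$ be the plan that Lemma \ref{lem:round} associates with $(\nu_t)$; it does not involve $\alpha$. The last display is at least a constant times $\Lambda_T(k)$, and Proposition \ref{prop:geometry} completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:schedule}]
Given a reservoir design, take the plan from Theorem \ref{thm:complete}(b) and let $m=\max_{h\in H}k_h$. Since $k_0=0$ and the plan changes by at most one per step, $k_t\le m+\gamma_t$. Thus $2\max_{h\in H}\Lambda_h(k)$ is at least the expression in braces in \eqref{eq:schedule}. This proves the lower bound.

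For the upper bound, fix $m\ge1$ and apply Lemma \ref{lem:round} to $\nu_t=\min\{t,m+\gamma_t\}$. For $h\in H$ we get $k_h\le2(1+m)\le4m$. The steps $t\le m$ contribute at most $m$ to $\sum_tk_t^{-\beta}$. For $t>m$, the inequality $t\ge\gamma_t$ gives $\nu_t\ge(m+\gamma_t)/2$, and so $k_t\ge(m+\gamma_t)/64$. Hence, for all $h\in H$,
$$\Lambda_h(k)\le5m+64^\beta\sum_{t=1}^{\max H}(m+\gamma_t)^{-\beta}.$$
Apply Theorem \ref{thm:complete}(a) and minimize over $m$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:small}]
Let $m=\sqrt{T/\log T}$ and $y=(8Am)^{-\beta}<1$. Since $t/\log t$ increases for $t\ge3$, the hypothesis implies $\sum_{t\le T}\P(|\cR_{t-1}|>m)=o(T)$. When $|\cR_{t-1}|\le m$, \eqref{eq:regular} shows that step $t$ forms a pair with $\rho^2\le y$ with conditional probability at most $1/8$. The expected number of units in such pairs is thus at most $T/4+o(T)$. Every other unit is unpaired or lies in a pair with $\rho^2>y$, so it accounts for at least $y/2$ of the cost. Hence $\cC_T\ge yT/4$ for large $T$, and Proposition \ref{prop:geometry} gives the claim.
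\end{proof}

\end{document}
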